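# RANDOMIZED APPROXIMATE DIAGONALIZATION OF NONSYMMETRIC RANK STRUCTURED MATRICES IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the eigenvalue problem for a complex $n\times n$ matrix $M$ which is diagonal plus rank $r$, like the matrix associated with the Riccati equation of transport theory, or which is built by recursive bisection from corrections of rank $r$. The generators are normalized to have entries of modulus at most 1. No assumption is made on symmetry, signs or conditioning. We give a randomized algorithm which, with probability at least $1-\delta$, computes with accuracy $\varepsilon$ the eigendecomposition of a matrix within distance $\delta$ of $M$. The eigenvector matrix and its inverse are returned as products of block diagonal matrices with Cauchy-like blocks. The cost is $nr^{\omega-1}\operatorname{polylog}(n/(\delta\varepsilon))$ bit operations, for any fixed $\omega$ larger than the exponent of matrix multiplication. In particular, nonsymmetric tridiagonal and Toeplitz matrices are diagonalized, with small normwise backward error, in nearly linear time. An application to algebraic Riccati equations with a spectral dichotomy is given.

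**Key words.** Nonsymmetric eigenvalue problem, rank structured matrix, Cauchy matrix, divide and conquer, randomized algorithm, algebraic Riccati equation.

**AMS subject classifications.** 65F15, 15A24, 68W20

## 1. Introduction

A matrix $X$ solves the nonsymmetric algebraic Riccati equation

$$XCX-XE-AX+B=0 \tag{1.1}$$

exactly when the columns of $\begin{bmatrix}I\\X\end{bmatrix}$ span an invariant subspace of $\mathcal H=\begin{bmatrix}E&-C\\B&-A\end{bmatrix}$. For the equation of transport theory and its generalizations one has

$$\mathcal H=\operatorname{diag}(D,-\Delta)+UV^T, \tag{1.2}$$

where $D,\Delta$ are diagonal and $U,V$ have $r$ columns.

Bini, Meini and Poloni [6] showed that the iterates of cyclic reduction and of the doubling algorithm are then Cauchy-like. Under an M-matrix hypothesis they obtained methods which cost $O(rn^2)$ arithmetic operations (ops) per step, but which lose accuracy close to the critical case. Mehrmann and Xu [13] solved the transport equation, where $r=1$, through the eigenvalues of $\mathcal H$. These are real and interlace the diagonal entries.

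Behind these works lies a more general question. A rank structured matrix is described by about $nr$ numbers. Can all its eigenvalues and eigenvectors be computed at a comparable cost, with guaranteed backward error, when neither signs nor symmetry locate the spectrum?

For Hermitian matrices this is achieved by the divide and conquer method [9], accelerated by fast summation [10, 17]. The nonsymmetric version [1, 11] meets two obstacles. The secular equation has no interlacing property, and the intermediate eigenvector matrices can be exponentially ill conditioned. The available structured methods have quadratic cost, for instance those for tridiagonal matrices [5] and for block companion matrices [3].

One can also compute the eigenvalues from the characteristic polynomial with a fast root finder [15]. This uses a precision of order $n$ bits, so the bit cost is again quadratic. Moroz [14] reached a nearly linear bit cost for the roots of well conditioned scalar polynomials. For general nonnormal matrices, Banks, Garza-Vargas, Kulkarni and Srivastava [4] proved that a diagonalization with small backward error can be computed in nearly matrix multiplication time. Their algorithm starts with a dense random perturbation, which destroys any rank structure. Sparse random perturbations are studied in [16], and a deterministic regularization in [8].

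In this paper we give a positive answer to the question. Let $M$ be diagonal plus rank $r$, or $r$-hierarchical in the sense of Section 2.2, with generators bounded by 1. We compute, with probability at least $1-\delta$ and with accuracy $\varepsilon$, a factored form of a decomposition

$$\widetilde M=S\Lambda S^{-1},\qquad \Lambda \text{ diagonal},\qquad \|\widetilde M-M\|\le\delta,$$

in $nr^{\omega-1}\operatorname{polylog}(n/(\delta\varepsilon))$ bit operations (Theorem 5.1). Up to logarithmic factors, this is the cost of $n/r$ independent dense problems of order $r$. To our knowledge, no subquadratic bound on the bit cost was known even for nonsymmetric tridiagonal matrices. As in [4], the guarantee is a backward one: the eigenvalues of $\widetilde M$ need not be close to ill conditioned eigenvalues of $M$.

The proof has two parts, one for each obstacle. First, we add a small random matrix of rank $O(r)$ at each vertex of the bisection tree. We prove that this regularizes all the intermediate eigenvalue problems at once, so that polylogarithmic precision suffices. Second, we show that a regular diagonal plus low-rank problem splits into about $n/r$ dense problems of order about $r$, one for each box of a partition of the complex plane.

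Section 2 collects the tools. The random perturbation is analyzed in Section 3, and the diagonal plus low-rank problem in Section 4. Section 5 contains the main algorithm. Section 6 applies it to banded, companion, Trummer-like and Toeplitz matrices, and to (1.1). Conclusions are drawn in Section 7.

## 2. Preliminary tools

### 2.1. Notation and cost model

We denote by $\|\cdot\|$ the spectral norm and by $\mathbf 1$ the vector of ones, and we write $z-N$ for $zI-N$. The two smallest singular values of a square matrix $N$ are $\nu_1(N)\le\nu_2(N)$, and

$$\Omega(N)=\frac1{\nu_1(N)\,\nu_2(N)}.$$

Costs are counted in bit operations. Input data and random numbers are accessed through their binary expansions, of which only the leading bits are read. We fix $\omega\le3$ larger than the exponent of matrix multiplication. The choice $\omega=3$ corresponds to the classical product. The notation $\widetilde O$ hides a fixed power of the logarithms of the order and of the reciprocals of the tolerances.

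Throughout, $n\ge2$, $1\le r\le n$ and $0<\delta,\varepsilon\le1/2$.

### 2.2. Hierarchical matrices

A matrix of order $m$ is *$r$-hierarchical* if $m\le r+2$, or if it is given in the form

$$\operatorname{diag}(M_1,M_2)+UV^T,\qquad U,V\in\mathbb C^{m\times r},$$

where $M_1,M_2$ are $r$-hierarchical of orders $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For example, a matrix whose off-diagonal blocks have rank at most $r$ is $2r$-hierarchical.

For a matrix $M$ of order $n$, the definition gives a binary tree with fewer than $n$ vertices and height $O(\log n)$. Each vertex $v$ carries a matrix $M_v$ of order $m_v\ge\max(2,r/2)$ and *generators* $U_v,V_v$. At a leaf we put $U_v=M_v$ and $V_v=I$.

We consider two kinds of input.

- **(D)** $M=D+UV^T$, with $D$ diagonal and $U,V\in\mathbb C^{n\times r}$. Here the tree consists of a single vertex.
- **(H)** $M$ is $r$-hierarchical.

In both cases the entries of $D$ and of the generators are assumed to have modulus at most 1. Multiplying $M$ by a power of two of order $n^{-2}$, and rescaling $\delta$ and $\varepsilon$ accordingly, we may assume in Sections 3 and 5 that

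$$\|D\|,\ \|M_v\|\le\tfrac12,\qquad \|U_v\|,\ \|V_v\|\le1. \tag{2.1}$$

### 2.3. Cauchy-like matrices and eigenvectors

A matrix with entries $a_i^Tb_j/(x_i-y_j)$, where $a_i,b_j\in\mathbb C^s$, is *Cauchy-like* of displacement rank at most $s$. The numbers $x_i,y_j$ are its nodes and the vectors $a_i,b_j$ its generators.

Let $H=D+FG^T=\Gamma\Lambda\Gamma^{-1}$, where $D=\operatorname{diag}(d_i)$ and $\Lambda=\operatorname{diag}(\lambda_j)$ have no common eigenvalue. From $H\Gamma=\Gamma\Lambda$ and $\Gamma^{-1}H=\Lambda\Gamma^{-1}$ we get

$$\Gamma_{ij}=\frac{\big(F\cdot G^T\Gamma\big)_{ij}}{\lambda_j-d_i},\qquad (\Gamma^{-1})_{ji}=\frac{\big(\Gamma^{-1}F\cdot G^T\big)_{ji}}{\lambda_j-d_i}. \tag{2.2}$$

Thus $\Gamma$ and $\Gamma^{-1}$ are Cauchy-like. They are determined by the data together with $\Lambda$, $G^T\Gamma$ and $\Gamma^{-1}F$.

### 2.4. The dense eigenvalue problem

We apply the following result to small matrices only.

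**THEOREM 2.1** ([4, Theorem 1.6]). *Let $B$ have order $N$, larger than an absolute constant, let $\|B\|\le1$ and $0<\eta<1$. A randomized algorithm returns, with probability at least $1/2$, a diagonal $\Theta$ and an invertible $W$ such that*

$$\|B-W\Theta W^{-1}\|\le\eta,\qquad \|W\|\,\|W^{-1}\|\le32N^{2.5}/\eta.$$

*It performs $O(N^\omega\log^2(N/\eta))$ ops with $O(\log^4(N/\eta)\log N)$ bits of precision.*

The two inequalities can be certified, up to a factor polynomial in $N$, in $\widetilde O(N^\omega)$ bit operations. It is enough to approximate $W^{-1}$ by $O(\log(N/\eta))$ Newton steps, starting from a multiple of $W^*$, and to evaluate the residuals. By repetition, the failure probability can therefore be reduced to $\eta^2$ at a total cost of $\widetilde O(N^\omega)$.

## 3. Analysis of the random perturbation

Let $\gamma$ be the largest power of two not exceeding $\delta/(4n^2)$. We call a matrix *$\gamma$-random* if its entries are independent and uniformly distributed on the square $|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\le\gamma/2$. For such an entry $\xi$ and any $a\in\mathbb C$,

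$$\Pr(|\xi-a|\le t)\le\pi t^2/\gamma^2,\qquad \mathbb E\,|\xi-a|^{-3/2}\le4\pi\gamma^{-3/2}. \tag{3.1}$$

A $\gamma$-random matrix with at most $n$ rows and $n+3$ columns has norm at most $\delta/(2n)$. Since $n/\delta\le\gamma^{-1}$, polynomial factors in $n/\delta$ will be absorbed in $\gamma^{-O(1)}$.

### 3.1. The effect of one correction

The last step of the next proof is a fractional moment estimate of the kind used by Aizenman and Molchanov [2].

**LEMMA 3.1.** *Let $B$ have order $m$, with $2\le m\le n$. Suppose that at most $k$ of its singular values are smaller than $\tau$, where $0<\tau\le1$ and $1\le k\le n+2$. If $P,Q\in\mathbb C^{m\times(k+1)}$ are independent and $\gamma$-random, then*

$$\mathbb E\,\Omega(B+PQ^T)^{3/2}\le\gamma^{-O(1)}\tau^{-3}.$$

*Proof.* Let $\mathcal W$ be the span of the right singular vectors of $B$ with singular value smaller than $\tau$, and let $j=\dim\mathcal W\le k$. Let $\theta$ be the largest number in $[0,1]$ such that $\|Q^Tw\|\ge\theta\|w\|$ on $\mathcal W$.

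*Step 1: a moment bound for $\theta$.* Every subspace has a basis matrix whose entries have modulus at most 1 and which contains the identity as a submatrix. To see this, normalize a square submatrix of maximal determinant and apply Cramer's rule.

Let $W$ be such a basis of $\mathcal W$. Condition on the rows of $Q$ outside the $j$ positions of the identity. Then $Y=Q^TW$ is a fixed matrix plus a $\gamma$-random matrix of size $(k+1)\times j$. If $\rho_i$ is the distance of the $i$th column of $Y$ from the span of the others, then

$$\theta\ge\min\big(1,\ n^{-3/2}\min_i\rho_i\big).$$

Fix all the columns except the $i$th. Their span has codimension at least 2. By the same normalization, it is annihilated by two linear forms of norm at most $\sqrt{k+1}$ whose coefficient matrix contains $I_2$. If $\rho_i\le t$, both forms have modulus at most $t\sqrt{k+1}$ on the $i$th column. Conditioning on all but the two distinguished coordinates and using (3.1), we find

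$$\Pr(\rho_i\le t)\le\big(\pi(k+1)t^2/\gamma^2\big)^2.$$

Hence $\Pr(\theta\le t)\le\gamma^{-O(1)}t^4$, and $\mathbb E\,\theta^{-3}\le\gamma^{-O(1)}$.

*Step 2: reduction to minors.* Fix $Q$ with $\theta>0$ and put $\widetilde B=B+PQ^T$. Write any vector as $x=w+x'$, with $w\in\mathcal W$ and $x'\perp\mathcal W$. Since $\|P\|,\|Q\|\le1$,

$$\tau\|x'\|\le\|Bx\|\le\|\widetilde Bx\|+\|Q^Tx\|,\qquad \theta\|w\|\le\|Q^Tx\|+\|x'\|.$$

Therefore

$$\|x\|\le\alpha\big(\|\widetilde Bx\|+\|Q^Tx\|\big),\qquad \alpha=3/(\tau\theta). \tag{3.2}$$

The matrix $Q^T$ is injective on $\ker B$. So there is a complex matrix $P$, with range in a complement of the range of $B$, such that $PQ^T$ maps $\ker B$ onto that complement. For this $P$ the matrix $\widetilde B$ is invertible. Thus $\det\widetilde B$ is a nonzero polynomial in $P$, and $\widetilde B$ is almost surely invertible.

Put $Z=Q^T\widetilde B^{-1}$ and let $\sigma_1\ge\sigma_2$ be its two largest singular values. By (3.2), $\|\widetilde B^{-1}y\|\le\alpha(\|y\|+\|Zy\|)$ for all $y$. The minimax principle gives

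$$\Omega(\widetilde B)\le\alpha^2(1+\sigma_1)(1+\sigma_2)\le\alpha^2\Big(1+2\sum_{|I|=|J|\in\{1,2\}}|\det Z_{IJ}|\Big). \tag{3.3}$$

*Step 3: moments of the minors.* Fix $I,J$ and condition on the entries of $P$ outside the block $\Xi=P_{JI}$. For two values $\Xi,\Xi_0$ at which $\widetilde B$ is invertible, the resolvent identity yields

$$Z_{IJ}(\Xi_0)-Z_{IJ}(\Xi)=Z_{IJ}(\Xi)\,(\Xi-\Xi_0)\,Z_{IJ}(\Xi_0).$$

Either $\det Z_{IJ}$ vanishes identically, or we can choose $\Xi_0$ with $Z_{IJ}(\Xi_0)$ invertible. In the second case

$$Z_{IJ}(\Xi)=\big(\Xi-\Xi_0+Z_{IJ}(\Xi_0)^{-1}\big)^{-1},$$

which is the inverse of a fixed matrix plus a $\gamma$-random one.

If $|I|=1$, then $\mathbb E|\det Z_{IJ}|^{3/2}\le4\pi\gamma^{-3/2}$ by (3.1). If $|I|=2$, write the determinant of $Z_{IJ}^{-1}=\begin{bmatrix}a&b\\c&d\end{bmatrix}$ as $a(d-bc/a)$. Integrating first in $d$ and then in $a$ gives the bound $(4\pi\gamma^{-3/2})^2$.

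Minkowski's inequality in (3.3) now gives $\mathbb E_P\,\Omega(\widetilde B)^{3/2}\le\gamma^{-O(1)}\alpha^3$. The claim follows from Step 1. □

### 3.2. From singular values to eigenvalues

As in [4], the two smallest singular values of $z-N$ control both the gaps and the conditioning of the eigenvalues of $N$. We need an integral version of this fact.

**LEMMA 3.2.** *Let $N$ have order at least 2 and $\|N\|\le1$. Suppose that the integral of $\Omega(z-N)^{3/2}$ over the disc $|z|\le2$, with respect to area, is at most $J$, where $J\ge1$. Then the eigenvalues of $N$ are simple and at least $1/J$ apart. Their spectral projectors have norm at most $3J^2$.*

*Proof.* By Weyl's product inequalities, $\Omega(z-N)\ge|z-\lambda_i|^{-1}|z-\lambda_j|^{-1}$ for $i\ne j$. Put $g=|\lambda_i-\lambda_j|$. If $g=0$, the integral diverges. If $0<g\le1$, the disc $|z-\lambda_i|\le g$ contributes at least $\pi g^2(2g^2)^{-3/2}\ge1/g$. Hence $g\ge1/J$.

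For $|z|\le2$ we have $\|z-N\|\le3$, and so

$$\|(z-N)^{-1}\|\le3\,\Omega(z-N)\le9\,\Omega(z-N)^{3/2}. \tag{3.4}$$

Express the projector $\Pi_i$ as a Cauchy integral over $|z-\lambda_i|=\rho$, and integrate over $0<\rho<1/(2J)$. This gives $\|\Pi_i\|/(2J)\le9J/(2\pi)$. □

### 3.3. Regularization of the whole tree

For each vertex $v$ draw independent $\gamma$-random matrices $P_v,Q_v\in\mathbb C^{m_v\times(r+3)}$ and a $\gamma$-random vector $u_v\in\mathbb C^{m_v}$. The vector serves only to normalize the eigenvectors. Define

$$\widetilde M_v=M_v^0+U_vV_v^T+P_vQ_v^T. \tag{3.5}$$

In case (H), we put $M_v^0=0$ at a leaf, and $M_v^0=\operatorname{diag}(\widetilde M_{v_1},\widetilde M_{v_2})$ at a vertex with children $v_1,v_2$.

In case (D), $M_v^0$ is the diagonal matrix $D'$ obtained as follows. Round the entries of $D$ to dyadic numbers with error at most $\delta/4$, rank them by increasing real part, and add $j\gamma$ to the $j$th one. The entries of $D'$ are then at least $\gamma$ apart, and $\|D'-D\|\le\delta/2$.

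In both cases $\|\widetilde M_v-M_v\|\le\delta$, so $\|\widetilde M_v\|\le1$ by (2.1). We write $\widetilde M$ for the matrix at the root.

**THEOREM 3.3.** *There is a number $K_0$, equal to $(n/\delta)^{O(1)}$ in case* (D) *and to $(n/\delta)^{O(\log n)}$ in case* (H)*, such that with probability at least $1-\delta/2$ the following hold at every vertex $v$.*

1. *The eigenvalues of $\widetilde M_v$ are simple and at least $1/K_0$ apart.*
2. *They are at distance at least $1/K_0$ from the eigenvalues of $M_v^0$.*
3. *$\widetilde M_v=S_v\Lambda_vS_v^{-1}$, with $\Lambda_v$ diagonal, $u_v^TS_v=\mathbf 1^T$ and $\|S_v\|,\|S_v^{-1}\|\le K_0$.*

*Proof.* Fix $z$ with $|z|\le2$ and put $w_v=\mathbb E\,\Omega(z-\widetilde M_v)^{3/2}$. We apply Lemma 3.1, conditionally on the random data below $v$, with

$$B=z-M_v^0-U_vV_v^T,\qquad P=-P_v,\qquad Q=Q_v,\qquad k=r+2.$$

Recall that a correction of rank $r$ increases the number of singular values below any threshold by at most $r$.

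In case (D), at most one singular value of $z-D'$ is smaller than $\tau=\gamma/2$. At a leaf in case (H), the order is at most $k$ and we take $\tau=1$. In both situations $w_v\le\gamma^{-O(1)}$.

At a vertex with children $v_1,v_2$, take

$$\tau=\min\big(1,\ \nu_2(z-\widetilde M_{v_1}),\ \nu_2(z-\widetilde M_{v_2})\big).$$

At most two singular values of $z-M_v^0$ are smaller than $\tau$, so the lemma applies. Since $\nu_2^{-2}\le\Omega$, we obtain

$$w_v\le\gamma^{-O(1)}\,\mathbb E\,\tau^{-3}\le\gamma^{-O(1)}(1+w_{v_1}+w_{v_2}). \tag{3.6}$$

Hence $w_v\le\gamma^{-O(\log n)}$, uniformly in $z$.

By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta/6$ every $\widetilde M_v$ satisfies the hypothesis of Lemma 3.2. Here $J=\gamma^{-O(1)}$ in case (D) and $J=\gamma^{-O(\log n)}$ in case (H). This proves part 1. Moreover, an eigenvector matrix of $\widetilde M_v$ with unit columns has norm at most $\sqrt n$. The rows of its inverse have the same norms as the spectral projectors, so the inverse has norm at most $3\sqrt nJ^2$.

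For part 2, condition on the data below $v$. If $v$ has children, assume that they satisfy the hypothesis of Lemma 3.2. The bounds just proved give $\nu_2(z-\widetilde M_{v_i})\ge1/(6nJ^3)$ for every $z$. We may therefore apply Lemma 3.1 with $z$ equal to any eigenvalue of $M_v^0$ and with $\tau=1/(6nJ^3)$. If $v$ has no children, we use the same $\tau$ as before.

By (3.4), the reciprocal of the distance from $z$ to the spectrum of $\widetilde M_v$ is at most $3\,\Omega(z-\widetilde M_v)$. Markov's inequality and a union bound over at most $n^2$ pairs $(v,z)$ give part 2 with $K_0=(J/\gamma)^{O(1)}$, except on a further event of probability $\delta/6$.

Finally, $u_v$ is independent of $\widetilde M_v$. For a unit eigenvector $x$ we have $|u_v^Tx|\le1$, and (3.1) gives $\Pr(|u_v^Tx|\le t)\le\pi nt^2/\gamma^2$. Outside an event of probability $\delta/6$, all these numbers are at least $\gamma^{O(1)}$. Dividing each $x$ by $u_v^Tx$ gives part 3. □

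It is essential that (3.6) is linear in $w_{v_1}$ and $w_{v_2}$. If the bound at a vertex were a higher power of the bounds at its children, the number of bits required would grow like a power of $n$.

**Remark 3.4.** A perturbation inside the band cannot regularize a banded matrix. Let $N$ be tridiagonal and within distance $1/100$ of the nilpotent upper Jordan block of order $n$. A diagonal similarity with ratio 10 and Gershgorin's theorem bound its spectral radius by $0.211$. On the other hand, the $(1,n)$ entry of $N^{n-1}$ has modulus at least $0.99^{n-1}$. Hence every eigenvector matrix of $N$ has condition number at least $4^{n-1}$.

## 4. Structure analysis of the diagonal plus low-rank problem

In this section $D=\operatorname{diag}(d_1,\dots,d_m)$, $F,G\in\mathbb C^{m\times s}$ and $H=D+FG^T$. We denote the rows of $F$ and $G$ by $f_i^T$ and $g_i^T$. We assume that, for some $K\ge2$:

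- **(R1)** $m$, $s$, $\|D\|$, $\|F\|$ and $\|G\|$ are at most $K$, and no disc of radius $1/K$ contains more than $s$ of the $d_i$.

We write $a\preceq b$ if $a\le K^cb$ for an absolute constant $c$. Replacing $K$ by a fixed power of itself does not affect any statement. The working accuracy is $\eta\le K^{-c_0}$, where the absolute constant $c_0$ is chosen last, large compared with all the exponents hidden in $\preceq$.

Outside the calls to Theorem 2.1 we use fixed point numbers with $O(\log(1/\eta))$ bits. Matrix products are formed exactly and then rounded. All operands will be $\preceq1$ and all divisors will be $\succeq1$ in modulus. Thus $O(\log(1/\eta))$ guard bits keep the effect of rounding below $\eta$.

### 4.1. Local models

Here $D,F,G$ are given exactly in fixed point form. A *box* is a square in $\mathbb C$, with center $z_0$ and side $h$. The index $i$ is *near* the box if $|d_i-z_0|\le4h$, and *far* otherwise. The far indices contribute to $G^T(z-D)^{-1}F$ the $s\times s$ matrix

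$$\Phi(z)=\sum_{i\text{ far}}\frac{g_if_i^T}{z-d_i}.$$

We replace them by a few artificial nodes. The construction combines the adaptive subdivision of the fast multipole method [7] with proxy points on a circle [18]. The idea of finding zeros through local approximations of logarithmic degree appears, for scalar polynomials, in [14].

Let $p$ be the least power of 4 with $p\ge\log_2(1/\eta)$.

**LEMMA 4.1.** *In $\widetilde O((m+s)s^{\omega-1})$ bit operations one can cover the disc $|z|\le K$ by $O((1+m/s)\log K)$ boxes, with sides between $1/(8K)$ and $4K$, and compute for each box a matrix $\widehat H=\widehat D+\widehat F\widehat G^T$, with $\widehat D$ diagonal, such that:*

1. *the rows of $(\widehat D,\widehat F,\widehat G)$ are the near rows of $(D,F,G)$, which are at most $s$, and $ps$ new rows whose nodes are at distance at least $3h/2$ from $z_0$;*
2. *$\|\widehat D\|,\|\widehat F\|,\|\widehat G\|\preceq1$;*
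3. *the contribution $\widehat\Phi(z)$ of the new rows to $\widehat G^T(z-\widehat D)^{-1}\widehat F$ satisfies $\|\widehat\Phi(z)-\Phi(z)\|\preceq\eta$ for $|z-z_0|\le h$.*

*Proof.* Start with a box centered at 0 whose side is a power of two in $[2K,4K]$. Split a box into four whenever more than $s$ indices are near it. By (R1), a box with $4h\le1/K$ is not split, so there are $O(\log K)$ levels. Each index is near $O(1)$ boxes of a given level, so $O(m/s)$ boxes are split at each level. The boxes which are not split form the cover.

For such a box put

$$\zeta_l=z_0+2he^{2\pi\mathrm il/p},\qquad W_l=(z_0-\zeta_l)\Phi(\zeta_l),\qquad l=1,\dots,p.$$

The new rows form $p$ blocks. The $l$th block is $\zeta_lI_s$ in $\widehat D$, $p^{-1/2}W_l$ in $\widehat F$ and $p^{-1/2}I_s$ in $\widehat G$. Parts 1 and 2 follow, and

$$\widehat\Phi(z)=\frac1p\sum_{l=1}^p\frac{W_l}{z-\zeta_l}.$$

Put $\psi(z)=\big(1-((z-z_0)/(2h))^p\big)^{-1}$. Partial fractions give

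$$\frac1p\sum_{l=1}^p\frac{\zeta_l-z_0}{(\zeta_l-z)(\zeta_l-d)}=\frac{\psi(z)-\psi(d)}{z-d}.$$

If $|z-z_0|\le h$ and $|d-z_0|>4h$, then $|\psi(z)-\psi(d)-1|\le4\cdot2^{-p}$. This proves part 3. The three properties persist if $\zeta_l$ and $W_l$ are computed with errors $\preceq\eta$.

It remains to compute the matrices $\Phi(\zeta_l)$. An index which is near a box is also near its parent, and all indices are near the initial box. For any other box $\mathcal B$ of the subdivision, with center $z'$ and side $h'$, let $\mathcal I(\mathcal B)$ be the set of indices which are far from $\mathcal B$ but near its parent. The far indices of a final box are the disjoint union of the sets $\mathcal I(\mathcal B)$ over the box itself and its ancestors. Moreover, $\sum_{\mathcal B}|\mathcal I(\mathcal B)|=O(m\log K)$.

On the disc $|z-z'|\le2h'$ we have

$$\sum_{i\in\mathcal I(\mathcal B)}\frac{g_if_i^T}{z-d_i}=-\sum_{t\ge0}\Big(\frac{z-z'}{2h'}\Big)^t\sum_{i\in\mathcal I(\mathcal B)}\Big(\frac{2h'}{d_i-z'}\Big)^t\frac{g_if_i^T}{d_i-z'}.$$

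Truncation after $p$ terms leaves an error $\preceq\eta$. Each coefficient is one matrix product, of cost $\widetilde O((|\mathcal I(\mathcal B)|+s)s^{\omega-1})$. The disc contains the points $\zeta_l$ of every final box inside $\mathcal B$. Summing the expansions at these points costs $\widetilde O(s^2)$ for each final box. The total is as claimed. □

**COROLLARY 4.2.** *Let $T_{ji}=a_j^Tg_i/(z_j-d_i)$ for $1\le i,j\le m$, where $\|a_j\|,|z_j|\le K$ and $|z_j-d_i|\ge1/K$. Then $TF$ can be computed with error $\preceq\eta$ in $\widetilde O((m+s)s^{\omega-1})$ bit operations. The same holds if the data are only known with error $\eta$.*

*Proof.* The $j$th row of $TF$ is $a_j^TG^T(z_j-D)^{-1}F$. It differs by $\preceq\eta$ from $a_j^T\widehat G^T(z_j-\widehat D)^{-1}\widehat F$, formed for a box containing $z_j$. If $t$ points are assigned to a box, their rows require two matrix products and one entrywise division, at cost $\widetilde O((t+s)s^{\omega-1})$. The last assertion holds because $TF$ is locally Lipschitz in the data, with constant $\preceq1$. □

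Near its box, a local model has the same approximate eigenvalues as $H$.

**LEMMA 4.3.** *Let $H_1=D_1+F_1G_1^T$ and $H_2=D_2+F_2G_2^T$ be the matrices $H$ and $\widehat H$, in either order, and let $|z-z_0|\le h$. Given a unit vector $x$, put $\rho=\|(z-H_1)x\|+\eta$. Then there is a vector $x'$ such that*

$$\|(z-H_2)x'\|\preceq\rho,\qquad\|G_2^Tx'-G_1^Tx\|\preceq\rho,\qquad\|x'\|\preceq1\preceq\|x'\|+\rho.$$

*In particular,*

$$\nu_1(z-H_2)\preceq\nu_1(z-H_1)+\eta. \tag{4.1}$$

*Proof.* Use the subscript $\mathcal N$ for the common near rows, and $\mathcal F$ for the remaining rows of either matrix. The resolvents $R_i=(z-D_{i,\mathcal F})^{-1}$ have norm at most $2/h\preceq1$. The matrices $\Phi_i=G_{i,\mathcal F}^TR_iF_{i,\mathcal F}$ differ by $\preceq\eta$.

Put $a=G_1^Tx$ and $y=(z-H_1)x$. Then

$$x_{\mathcal F}=R_1(F_{1,\mathcal F}\,a+y_{\mathcal F}). \tag{4.2}$$

Define $x'_{\mathcal N}=x_{\mathcal N}$ and $x'_{\mathcal F}=R_2F_{2,\mathcal F}\,a$. Then $\|x'\|\preceq1$, and

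$$G_2^Tx'-a=(\Phi_2-\Phi_1)a-G_{1,\mathcal F}^TR_1y_{\mathcal F},\qquad (z-H_2)x'=\begin{bmatrix}y_{\mathcal N}\\0\end{bmatrix}-F_2(G_2^Tx'-a).$$

These identities give the first two estimates. They also give $\|a\|\preceq\|x'\|+\rho$, so that $1=\|x\|\preceq\|x'\|+\rho$ by (4.2).

Finally, since $\|z-H_2\|\preceq1$,

$$\nu_1(z-H_2)\preceq\nu_1(z-H_2)\,(\|x'\|+\rho)\preceq\rho.$$

Minimizing over $x$ gives (4.1). □

### 4.2. Computation of the eigenvalues and eigenvectors

We call $(D,F,G)$ *$K$-regular* if (R1) holds and $H=\Gamma\Lambda\Gamma^{-1}$, with $\Lambda=\operatorname{diag}(\lambda_j)$, where:

- **(R2)** $\|\Lambda\|,\|\Gamma\|,\|\Gamma^{-1}\|\le K$;
- **(R3)** $|\lambda_i-\lambda_j|\ge1/K$ for $i\ne j$, and $|\lambda_i-d_j|\ge1/K$ for all $i,j$;
- **(R4)** the last row of $G^T\Gamma$ is $\mathbf 1^T$.

```
function [Λ, GᵀΓ, Γ⁻¹F] = localeig(D, F, G)
  build the boxes and their local models (Lemma 4.1)
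  for each box
    diagonalize the local model (Theorem 2.1)
    for each eigenpair (μ, x) with |μ - z0| <= h, keep (μ, Ĝᵀx)
  end for
  remove the duplicates and normalize by (R4)
  repeat on the transposed matrix, without normalizing
  recover the scaling of the left eigenvectors from (4.4)
end function
```

Algorithm 1: Eigendecomposition of a regular diagonal plus low-rank matrix

**THEOREM 4.4.** *Let $(D,F,G)$ be $K$-regular and known with error $\eta$. With probability at least $1-\eta$, Algorithm 1 computes $\Lambda$, $G^T\Gamma$ and $\Gamma^{-1}F$, for some ordering of the eigenvalues, with error $\preceq\eta$. Its cost is $\widetilde O((m+s)s^{\omega-1})$ bit operations.*

*Proof.* The approximate data satisfy (R1) with $2K$ in place of $K$, and we apply Lemma 4.1 to them. Each local model has order between $ps$ and $(p+1)s$. After scaling, Theorem 2.1 provides the exact eigenvalues and eigenvectors of a matrix $\widehat H'$ with $\|\widehat H'-\widehat H\|\le\eta$. This costs $\widetilde O(s^\omega)$ for each box. Since the number of boxes is $\preceq1$, all the calls succeed with probability at least $1-\eta$.

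Errors $\preceq\eta$ do not affect the conclusions of Lemma 4.3. We may therefore use that lemma for the exact matrix $H$ and for $\widehat H'$. Call an eigenvalue $\mu$ of $\widehat H'$ a *candidate* if $|\mu-z_0|\le h$.

*Every candidate is accurate.* Let $x$ be a unit eigenvector of $\widehat H'$ for $\mu$. Lemma 4.3 gives a vector $x'$ with

$$1\preceq\|x'\|\preceq1,\qquad\|(\mu-H)x'\|\preceq\eta,\qquad\|G^Tx'-\widehat G^Tx\|\preceq\eta.$$

The vector $b=\Gamma^{-1}x'$ satisfies $|\mu-\lambda_i|\,|b_i|\preceq\eta$ for all $i$. If $b_j$ is its largest entry, then $1\preceq|b_j|\preceq1$, and hence $|\mu-\lambda_j|\preceq\eta$. By (R3), $|b_i|\preceq\eta$ for $i\ne j$. Denoting by $\Gamma_j$ the $j$th column of $\Gamma$, we obtain

$$\|\widehat G^Tx-b_j\,G^T\Gamma_j\|\preceq\eta. \tag{4.3}$$

By (R4), dividing $\widehat G^Tx$ by its last entry gives $G^T\Gamma_j$ with error $\preceq\eta$.

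*Every eigenvalue is found.* Take a box containing $\lambda_j$. The circle with center $\lambda_j$ and radius $\rho_0=\min(h/4,1/(2K))$ lies in the disc $|z-z_0|\le h$. On this circle $\nu_1(z-H)\ge\rho_0/K^2$, so (4.1) gives $\|(z-\widehat H')^{-1}\|\preceq1$. At the center, (4.1) in the other direction gives $\nu_1(\lambda_j-\widehat H')\preceq\eta$.

Since $c_0$ is large, the maximum principle shows that the resolvent of $\widehat H'$ is not analytic inside the circle. So the circle contains a candidate. By (R3), the eigenvalue which this candidate approximates is $\lambda_j$.

*Duplicates.* There are $\widetilde O(m+s)$ candidates. Two of them are at distance $\preceq\eta$ if they approximate the same eigenvalue, and at distance greater than $1/(2K)$ otherwise. Sort them into a grid whose mesh is between $1/(16K)$ and $1/(8K)$. Two candidates approximate the same eigenvalue exactly when their cells coincide or touch. We keep one from each group.

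*Left eigenvectors.* The matrix $H^T=D+GF^T$ satisfies (R1)–(R3), with eigenvector matrix $\Gamma^{-T}$. Apply the same procedure to it, and match the two lists of eigenvalues on the grid. By (4.3), we obtain $\operatorname{diag}(\beta)\Gamma^{-1}F$ with error $\preceq\eta$, for an unknown vector $\beta$ with $1\preceq|\beta_j|\preceq1$.

By (2.2), we now know the generators of $\Gamma$ and of $\operatorname{diag}(\beta)\Gamma^{-1}$. Two applications of Corollary 4.2 compute

$$\beta=\big(\operatorname{diag}(\beta)\Gamma^{-1}\big)(\Gamma\mathbf 1) \tag{4.4}$$

with error $\preceq\eta$. Dividing the rows by the entries of $\beta$ gives $\Gamma^{-1}F$. □

The recovery of an unknown diagonal from one matrix-vector product, as in (4.4), is the device used in [6] for Trummer-like matrices.

## 5. The main algorithm

Put $s=2r+6$ and write (3.5) as

$$\widetilde M_v=M_v^0+F_v^0(G_v^0)^T,\qquad F_v^0=[\,U_v\ \ P_v\ \ 0\,],\qquad G_v^0=[\,V_v\ \ Q_v\ \ u_v\,].$$

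Here $U_v$ and $V_v$ are padded with zeros to $r+2$ columns.

At a vertex with children, let $S_v^0=\operatorname{diag}(S_{v_1},S_{v_2})$ and $D_v=\operatorname{diag}(\Lambda_{v_1},\Lambda_{v_2})$. At a vertex without children, let $S_v^0=I$ and $D_v=M_v^0$. Define

$$F_v=(S_v^0)^{-1}F_v^0,\qquad G_v=(S_v^0)^TG_v^0,\qquad\Gamma_v=(S_v^0)^{-1}S_v. \tag{5.1}$$

Then

$$D_v+F_vG_v^T=\Gamma_v\Lambda_v\Gamma_v^{-1},\qquad S_v=S_v^0\,\Gamma_v. \tag{5.2}$$

```
function fasteig(v)
  if v has children v1, v2
    fasteig(v1); fasteig(v2)
  end if
  draw P_v, Q_v, u_v
  compute F_v, G_v by (5.1), applying the stored factors
    from the leaves upwards (Corollary 4.2)
  call localeig(D_v, F_v, G_v)
  store Λ_v and the generators (2.2) of Γ_v and of its inverse
end function
```

Algorithm 2: Randomized divide and conquer

**THEOREM 5.1.** *Let $M$ be a complex matrix of order $n$ which is diagonal plus rank $r$* (D) *or $r$-hierarchical* (H)*, with data of modulus at most 1. With probability at least $1-\delta$, Algorithm 2 determines a matrix*

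$$\widetilde M=S\Lambda S^{-1},\qquad\Lambda\text{ diagonal},\qquad\|\widetilde M-M\|\le\delta,$$

*with the following properties.*

1. *In case* (D)*, $S$ and $S^{-1}$ are Cauchy-like of displacement rank $O(r)$, and their norms are at most $(n/\delta)^{O(1)}$.*
2. *In case* (H)*, $S$ and $S^{-1}$ are products of $O(\log n)$ block diagonal matrices, whose blocks are identities or Cauchy-like of displacement rank $O(r)$. The norms of $S$ and $S^{-1}$ are at most $(n/\delta)^{O(\log n)}$.*
3. *The algorithm returns $\Lambda$ with error at most $\varepsilon$, together with approximations of the nodes and generators of these matrices, in*
$$nr^{\omega-1}\operatorname{polylog}\big(n/(\delta\varepsilon)\big)$$
*bit operations.*
4. *From this output, for any $Z\in\mathbb C^{n\times r}$ with $\|Z\|\le1$, the products $SZ$, $S^{-1}Z$, $S^TZ$ and $S^{-T}Z$ can be computed with error at most $\varepsilon$ at the same cost.*

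*Proof.* Assume the conclusions of Theorem 3.3, enlarging $K_0$ so that $K_0\ge\gamma^{-1}$. Let $S$ and $\Lambda$ be the matrices at the root. Parts 1 and 2 follow from Theorem 3.3, (5.2) and (2.2).

*Regularity.* Put $K=K_0^3$. We check that every triple $(D_v,F_v,G_v)$ is $K$-regular. The norm bounds follow from (5.1), and (R3) is given by parts 1 and 2 of Theorem 3.3. The last row of $G_v^T\Gamma_v=(G_v^0)^TS_v$ is $u_v^TS_v=\mathbf 1^T$, which is (R4).

It remains to count the nodes in a disc of radius $1/K$. Such a disc contains at most one eigenvalue of each child, or at most one entry of $D'$ in case (D). At a leaf in case (H), there are at most $s$ nodes in all.

*Errors.* Let $\eta_0$ be the accuracy with which the data and the random numbers are read. The quantities computed at a vertex $w$ are:

- the matrix $\Lambda_w$ and the generators of $\Gamma_w^{\pm1}$;
- the products $S_w^{-1}Z$ and $S_w^TZ$, where $Z$ is the block of rows corresponding to $w$ in $F_v^0$ or $G_v^0$, for an ancestor $v$.

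We order the exact eigenvalues at $w$ as the algorithm does. The quantities of the first kind come from those at the children, and from the data, by one call to Theorem 4.4. Those of the second kind then require one call to Corollary 4.2 each, because $S_w^{-1}=\Gamma_w^{-1}(S_w^0)^{-1}$ and $S_w^T=\Gamma_w^T(S_w^0)^T$.

All the exact operands have norm $\preceq1$, independently of the level. Thus the error grows by a factor $K^{O(1)}$ per level, and it never exceeds $K^{O(\log n)}\eta_0$.

The products in part 4 require one more pass through the tree. For $S^{-1}Z$ and $S^TZ$ the pass goes upwards, as above. For $SZ$ and $S^{-T}Z$ it goes downwards. Its exact intermediate values are $S_w^{-1}$ times a block of $SZ$, or $S_w^T$ times a block of $S^{-T}Z$, so they have norm at most $K_0^2$. The final error is again at most $K^{O(\log n)}\eta_0$.

Choose $\eta_0=\varepsilon K^{-c_1\log n}$, with $c_1$ a sufficiently large absolute constant. Then every error bound is below $\varepsilon K^{-c_0}$. Hence all the calls are legitimate and the output has the required accuracy. There are fewer than $n$ calls to Theorem 4.4, so their total failure probability is at most $nK^{-c_0}\le\delta/2$.

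*Cost.* We have

$$\log(1/\eta_0)=O\big(\log^2n\,\log(n/\delta)+\log(1/\varepsilon)\big).$$

A vertex $w$ takes part in $O(\log n)$ calls. Each costs $\widetilde O(m_wr^{\omega-1})$, since $s=O(r)$ and $r=O(m_w)$. Finally, $\sum_wm_w=O(n\log n)$. □

## 6. Applications

### 6.1. Banded, companion, Trummer-like and Toeplitz matrices

Following [6], a matrix $T$ is *Trummer-like* of displacement rank $r$ if $T_{ij}=f_i^Tg_j/(d_i-d_j)$ for $i\ne j$, with $f_i,g_j\in\mathbb C^r$. Its diagonal is given separately.

**COROLLARY 6.1.** *Suppose that the defining data have modulus at most 1. With probability at least $1-\delta$, one can compute a diagonalization with backward error $\delta$, in the sense of parts 3 and 4 of Theorem 5.1, at the following bit costs:*

1. *$\widetilde O(nr^{\omega-1})$ for a matrix of order $n$ and bandwidth $r$;*
2. *$\widetilde O(dr^\omega)$ for the block companion matrix of a monic $r\times r$ matrix polynomial of degree $d$;*
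3. *$\widetilde O(nr^{\omega-1})$ for a Trummer-like matrix of displacement rank $r$, whose nodes are either real and at least $\delta$ apart, or the $n$th roots of unity;*
4. *$\widetilde O(n)$ for a Toeplitz matrix. In this case $S$ has a Fourier matrix as an additional factor.*

*Proof.* In the first two cases, each off-diagonal block of the bisection has $O(r)$ nonzero rows. This gives an $O(r)$-hierarchical representation at once. Here and below, if the rank parameter exceeds $n$, we regard the matrix as a single leaf.

In the third case, order the nodes along the line or the circle, and consider an off-diagonal block with row set $I$ and column set $J$. Group the nodes of $I$ according to their distance from the ends of $I$, using a bounded number of groups for each dyadic scale. We obtain $O(\log(n/\delta))$ groups. Each lies in a disc, with center $z_0$, whose radius is half the distance from $z_0$ to the nodes of $J$. On each group, truncate

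$$\frac1{d_i-d_j}=-\sum_{t\ge0}\frac{(d_i-z_0)^t}{(d_j-z_0)^{t+1}}$$

after $O(\log(n/\delta))$ terms, scaling the powers by the radius.

This produces an $O(r\log^2(n/\delta))$-hierarchical matrix within distance $\delta/2$ of $T$, with generators bounded by $(n/\delta)^{O(1)}$. We rescale it and apply Theorem 5.1.

Finally, let $T$ be Toeplitz and let $Z$ be the cyclic down-shift. Then $ZT-TZ$ vanishes outside its first row and last column. The unitary Fourier similarity diagonalizes $Z$, so it turns $T$ into a Trummer-like matrix of displacement rank 2 with the roots of unity as nodes (compare [12]). Its generators are obtained by FFT. So is its diagonal, which is the Fourier transform of the averages of $T$ along the cyclic diagonals. After rescaling, the third case applies. □

### 6.2. The Riccati equation

We return to (1.1), without any sign assumption. Suppose that it has a solution $X$ such that $E-CX$ and $A-XC$ have their spectra in the open right half-plane. Let $\Pi=(\Pi_{ij})_{i,j=1,2}$ be the spectral projector of $\mathcal H$ for that half-plane. Its range is the graph of $X$, so $\Pi_{21}=X\Pi_{11}$.

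**COROLLARY 6.2.** *Let $\mathcal H$, of order $2n$, be of type* (D) *or* (H) *up to a permutation similarity. Let $\chi\ge2$ satisfy $\|(\mathrm it-\mathcal H)^{-1}\|\le\chi$ for all real $t$. With probability at least $1-\varepsilon$, the following products can be computed with error $\varepsilon$ in $nr^{\omega-1}\operatorname{polylog}(n\chi/\varepsilon)$ bit operations, for any $Z$ with $r$ columns and $\|Z\|\le1$:*

1. *$\Pi Z$ and $\Pi^TZ$;*
2. *$XZ$ and $X^TZ$, provided that $\mathcal H$ has the form* (1.2) *with data of modulus at most 1, that the entries of $D$ are real and at least $1/\chi$ apart, and that $\|\Pi_{11}^{-1}\|\le\chi$.*

*Proof.* Put $a=\max(1,\|\mathcal H\|)=n^{O(1)}$ and apply Theorem 5.1 with $\delta\le\varepsilon/(4a\chi^2)$. On the imaginary axis, the resolvent norm of $\widetilde{\mathcal H}$ is at most twice that of $\mathcal H$. By the resolvent identity, the corresponding projector satisfies

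$$\|\widetilde\Pi-\Pi\|\le\frac\delta\pi\int_{\mathbb R}\|(\mathrm it-\mathcal H)^{-1}\|^2\,dt\le\frac\delta\pi\Big(4a\chi^2+\frac2a\Big)\le\frac\varepsilon2.$$

The eigenvalues of $\widetilde{\mathcal H}$ are at distance at least $1/(2\chi)$ from the axis, so we can determine the signs of their real parts. Then $\widetilde\Pi=S\Sigma S^{-1}$ for a known diagonal matrix $\Sigma$ of zeros and ones. Part 1 follows by using Theorem 5.1 with accuracy $\varepsilon(\chi K)^{-O(1)}$.

For part 2, put $\mathcal D=\operatorname{diag}(D,-\Delta)$. Since $\Pi$ commutes with $\mathcal H$, we have, as for the doubling iterates in [6],

$$\mathcal D\Pi-\Pi\mathcal D=(\Pi U)V^T-U(V^T\Pi).$$

Thus $\Pi_{11}$ is Trummer-like of displacement rank $2r$, with real nodes, and part 1 gives its generators. Its diagonal is $\Pi_{11}\mathbf 1$ minus the product of its off-diagonal part with $\mathbf 1$. The latter product is computed from the hierarchical approximation in the proof of Corollary 6.1.

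Now diagonalize $\Pi_{11}$ by Corollary 6.1, and use the result to apply $X=\Pi_{21}\Pi_{11}^{-1}$ or its transpose. By the hypotheses, errors in the generators and backward errors in $\Pi_{11}$ are amplified by at most $(n\chi)^{O(1)}$. It is enough to reduce the tolerances by this factor. □

Part 1 covers, for instance, banded coefficients, after interleaving the two sets of indices. Part 2 provides the generators of the solution in the displacement equation

$$\Delta X+XD=\big([-X\ \ I]\,U\big)\Big(V^T\begin{bmatrix}I\\X\end{bmatrix}\Big).$$

The critical case, where $\mathcal H$ is singular, is covered by Theorem 5.1 but not by Corollary 6.2.

## 7. Conclusions

A nonsymmetric matrix which is diagonal plus low rank, or hierarchical, can be diagonalized with small normwise backward error by a randomized algorithm in nearly linear time. The obstacles to nonsymmetric divide and conquer are removed by a low-rank random correction at each vertex and by local models of the secular equation.

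The result is a complexity bound. The logarithmic factors have not been optimized, and no numerical experiments are reported. The backward error does not preserve a banded or Toeplitz pattern. For banded matrices, Remark 3.4 shows that this is unavoidable if the eigenvectors are to be well conditioned.

Two questions remain open: whether the bound $(n/\delta)^{O(\log n)}$ in case (H) can be made polynomial, and whether the algorithm can be made deterministic at a comparable cost.
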